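\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage{thmtools,thm-restate}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,style=definition]{definition}
\declaretheorem[name=Remark,style=definition]{remark}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Leh}{\mathscr{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
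\newcommand{\eqdef}{\mathrel{\vcentcolon=}}

\title{Stability of the Lehmer Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lehmer curve of a positive dataset determines its empirical law, but the
geometric mean and the fractional power means have no fixed place on the
curve. This paper finds how accurately they can be recovered when the curve is
known to relative precision $\eps$. For data in a fixed range the inversion
misses being Lipschitz by exactly one logarithm. The worst relative error in
the geometric mean is asymptotic to $\kappa\,\eps\log(1/\eps)$, where $\kappa$
is an explicit series of Eisenstein type in the dynamic range, and for the
power mean of order $p$ the constant is multiplied by
$|\sin(\pi p)/(\pi p)|$. The upper bound rests on a sharp weak-type inequality
for the local frequency of an entire function dominated by the exponential of
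a convex function. The lower bound is attained by a compactly supported
analogue of the modulated lognormal laws. One potential, the solution of a
nonlocal boundary problem on a rectangle, produces both.
\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}
%=====================================================================

Three of the four classical means are Lehmer means~\cite{lehmer}. The
harmonic, arithmetic and contraharmonic means are ratios of consecutive power
sums, and they sit on the Lehmer curve of every dataset at the orders zero, one
and two. The geometric mean is the exception. The curve passes through it, but
at an order that depends on the data, so it has to be reconstructed from the
curve as a whole. The same is true of the power means of fractional order. If
all the Lehmer means of two datasets nearly agree, how nearly must their
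geometric means agree?

This paper answers that question, with the exact asymptotic constant. The
Lehmer family was first treated as a transform by Ataei, Chen and
Wang~\cite{acw}, and its statistical theory is due to Ataei~\cite{ataei}. That
theory shows that a law of bounded support is determined by its curve, that
finitely many exact values of the curve recover a finite sample, and that
multiplicative noise can be divided out of the curve with controlled relative
error. Ataei and Vinogradov~\cite{av} use invertibility on compactly supported
measures in their representation of signals by Lehmer--Lambert laws. The
inversion theorems of both papers, including the quantitative rigidity theorem
of~\cite{ataei}, concern curves that coincide exactly. To our knowledge the
modulus of continuity of the inversion has not been studied.

Several classical subjects border on the question. Rigidity of the transform
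comes from the convexity argument of Bohr and Mollerup, as extended by Krull,
Webster, and Marichal and Zena\"idi~\cite{krull,webster,mz}. Its failure for
unbounded laws comes from the log-periodic modulation of the lognormal found by
Stieltjes and Heyde~\cite{heyde}; the laws sharing the lognormal curve are
described, in the language of size bias, in~\cite{agk}. The computation of
fractional moments from integer ones is considered in~\cite{nppt}, and the
recovery of a density from perturbed Hausdorff moments, where only logarithmic
stability holds, in~\cite{ghhk}. Our proofs borrow three ideas. Extremal
subharmonic majorants and comb domains are standard in approximation
theory~\cite{ey}. Composing a holomorphic function with a specially designed
subharmonic one is the method behind sharp inequalities for conjugate
functions~\cite{pichorides,davis}. The covariance estimate in the lower bound
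is a case of the asymmetric Brascamp--Lieb inequality of Menz and
Otto~\cite{mo}.

What does convexity alone give? It turns an error $\eps$ in the curve into an
error of order $\sqrt\eps$ in the fractional moments, and it can do no better.
The true order for data is $\eps\log(1/\eps)$. The gain comes from complex
orders, at which a partition function is dominated by its real values. The
remaining logarithm is a trace of the lognormal indeterminacy. Bounded data
cannot sustain a periodic modulation of the partition function along the whole
axis of orders, but they can sustain a small one for a time proportional to
$\log(1/\eps)$, and over that time it can be switched on and off slowly enough
to go unnoticed by the curve.

The main contribution is the exact modulus, for every real order of the power
mean and every dynamic range. It also gives the minimax error of recovery from
a perturbed curve. The second contribution is the inequality that drives the
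proof, a sharp bound on the total phase that a dominated entire function can
accumulate above a given frequency. It makes no reference to the Lehmer
transform and applies to differences of Laplace transforms in general.

Section~\ref{sec:found} defines the modulus and records the convexity bound;
Section~\ref{sec:stab} states the main theorem and its consequences;
Section~\ref{sec:freq} develops the frequency inequality and the upper bound;
Section~\ref{sec:ext} describes the extremal data; Section~\ref{sec:concl}
concludes. The longer proofs are in the Appendix.

%=====================================================================
\section{Foundations}\label{sec:found}
%=====================================================================

Fix $0<m<M$ and let $\Pc$ be the set of probability measures on $[m,M]$. A
dataset with entries in $[m,M]$ is identified with its empirical law. The
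\emph{dynamic range} is $R\eqdef\log(M/m)$, and $r\eqdef R/2$. In the notation
of~\cite{ataei}, the partition function, the free energy and the Lehmer
transform of $\mu$ are
\begin{equation}\label{eq:defs}
Z_\mu(s)=\E_\mu[X^s],\qquad K_\mu=\log Z_\mu,\qquad
\Leh_\mu(s)=\frac{Z_\mu(s)}{Z_\mu(s-1)},
\end{equation}
and $\Lambda_\mu=\log\Leh_\mu$. The escort $\mu_s$ is the probability measure
proportional to $X^s\dd\mu$. The power mean of order $p\ne0$ and the geometric
mean are
\begin{equation}\label{eq:means}
A_p(\mu)=\exp\bigl(K_\mu(p)/p\bigr),\qquad A_0(\mu)=\exp K_\mu'(0).
\end{equation}

\begin{definition}[Modulus of inversion]\label{def:mod}
Two laws $\mu,\nu\in\Pc$ are \emph{$\eps$-close} if
$|\Lambda_\nu(s)-\Lambda_\mu(s)|\le\eps$ for all $s\in\R$. For $p\in\R$ the
\emph{modulus of inversion} is
\begin{equation}\label{eq:mod}
\Ec_p(\eps)\eqdef\sup\Bigl\{\Bigl|\log\frac{A_p(\nu)}{A_p(\mu)}\Bigr|:\
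\mu,\nu\in\Pc\text{ are $\eps$-close}\Bigr\}.
\end{equation}
\end{definition}

A dilation multiplies all these means by the same factor, so we take
$[m,M]=[e^{-r},e^{r}]$. Then $K_\mu$ is convex, $Z_\mu$ is entire, and
\begin{equation}\label{eq:ridge}
|K_\mu'(x)|\le r,\qquad |Z_\mu(x+iy)|\le Z_\mu(x).
\end{equation}
Here and below $z=x+iy$ is a complex order. For a pair of laws we write
$D\eqdef K_\nu-K_\mu$, so that $D(0)=0$ and
$\Lambda_\nu-\Lambda_\mu=D-D(\cdot-1)$. The rigidity argument
of~\cite{webster,ataei}, run with an error term, gives a first estimate.

\begin{lemma}[Convexity bound]\label{lem:convex}
Let $\mu,\nu\in\Pc$ be $\eps$-close. Then:
\begin{enumerate}
\item $|D(s+j)-D(s)|\le|j|\eps$ for all $s\in\R$ and $j\in\Z$;
\item $\max_{[0,1]}|D|\le2n\eps+2R/n$ for every integer $n\ge1$, and hence
$\max_{[0,1]}|D|=O(\sqrt\eps)$ as $\eps\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
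Part (i) follows by telescoping. Since $\int_\R|D''|\le2R$, there is
$j\in\{0,\dots,n-1\}$ such that $D'$ oscillates by at most $2R/n$ on
$[j,j+1]$. Its mean there is at most $\eps$ in modulus. Thus
$|D(j+\theta)-D(j)|\le\eps+2R/n$ for $\theta\in[0,1]$, and part (i) carries
this back to $[0,1]$ at the cost of $2j\eps$.
\end{proof}

By part (i), $\Ec_p(\eps)\le\eps$ for every nonzero integer $p$. At the other
orders the lemma leaves a wide gap, which its method cannot close.

\begin{remark}[The limit of convexity]\label{rem:convex}
Let $K_1$ be even with $K_1''=(r/n)\mathbf 1_{[-n,n]}$, and put
$K_2(s)=K_1(s)+cn^{-1}\chi(s/n)\sin2\pi s$, where $\chi\in C_c^\infty(-1,1)$
and $\chi(0)=1$. For a small $c>0$ independent of $n$, both functions are
convex with slopes in $[-r,r]$. Their unit increments differ by $O(n^{-2})$,
while their values at $s=\frac14$ differ by $(c+o(1))/n$. The square root in
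Lemma~\ref{lem:convex} is therefore optimal among convex functions.
\end{remark}

%=====================================================================
\section{Stability and Inversion}\label{sec:stab}
%=====================================================================

All the constants of the paper are values of one function. For $R,\omega>0$
put
\begin{equation}\label{eq:N}
N(R,\omega)\eqdef\frac4R\sum_{k=1,3,5,\dots}
\frac1{\sinh^2\bigl(k\pi\omega/(2R)\bigr)} .
\end{equation}
It is continuous in both arguments and decays exponentially as
$\omega\to\infty$.

\begin{theorem}[Sharp modulus]\label{thm:main}
Let
\begin{equation}\label{eq:kappa}
\kappa(R)\eqdef\pi N(R,2\pi)
=\frac{4\pi}R\sum_{k=1,3,5,\dots}\frac1{\sinh^2(k\pi^2/R)} .
\end{equation}
For every $R>0$ and $p\in\R$,
\begin{equation}\label{eq:main}
\lim_{\eps\to0}\frac{\Ec_p(\eps)}{\eps\log(1/\eps)}
=\kappa_p(R)\eqdef\kappa(R)\,\Bigl|\frac{\sin\pi p}{\pi p}\Bigr|,
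\end{equation}
with $\kappa_0(R)=\kappa(R)$ for the geometric mean. The limit is unchanged if
the supremum in definition \eqref{eq:mod} is restricted to pairs of finite
datasets of equal size.
\end{theorem}

The two halves of the theorem are Propositions~\ref{prop:upper}
and~\ref{prop:lower} below. Since $\kappa(R)>0$, the power means that are
Lipschitz functions of the curve are exactly those of nonzero integer order,
however narrow the range. The size of the constant depends strongly on the
range.

\begin{proposition}[The constant]\label{prop:const}
With $S(x)\eqdef\sum_{n\ge1}\sinh^{-2}(nx)$,
\begin{equation}\label{eq:dual}
\kappa(R)=\frac{R-4}{2\pi}+\frac R\pi\bigl(S(R/2)-4S(R)\bigr).
\end{equation}
In particular $\kappa(R)=(R-4)/(2\pi)+O(Re^{-R})$ as $R\to\infty$, while
$\kappa(R)\sim(16\pi/R)\,e^{-2\pi^2/R}$ as $R\to0$.
\end{proposition}

\begin{proof}
Expanding in powers of $e^{-2x}$ gives $6S(x)=1-E_2(ix/\pi)$, where $E_2$ is
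the Eisenstein series of weight two. Its transformation law
$E_2(i/y)=-y^2E_2(iy)+6y/\pi$, see~\cite{zagier}, reads
\[
S(x)=\frac16+\frac{\pi^2}{6x^2}-\frac1x
-\frac{\pi^2}{x^2}\,S\Bigl(\frac{\pi^2}x\Bigr).
\]
Substituting this in $\kappa(R)=\frac{4\pi}R\bigl(S(\pi^2/R)-S(2\pi^2/R)\bigr)$
gives identity \eqref{eq:dual}. As $R\to0$ the first term of series
\eqref{eq:kappa} dominates.
\end{proof}

For $M/m=10$, $10^2$, $10^3$ and $10^6$ the constant is approximately
$0.0041$, $0.154$, $0.472$ and $1.562$. By the usual two-point argument of
optimal recovery~\cite{mr}, it also governs the best possible reading of a
perturbed curve.

\begin{corollary}[Optimal recovery]\label{cor:rec}
Suppose that $\mu\in\Pc$ is observed through a function $\widehat\Lambda$ with
$\sup_\R|\widehat\Lambda-\Lambda_\mu|\le\eps$. The least worst-case error with
which any rule can recover $\log A_p(\mu)$ from $\widehat\Lambda$ is
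\begin{equation}\label{eq:rec}
\tfrac12\Ec_p(2\eps)=\bigl(\kappa_p(R)+o(1)\bigr)\,\eps\log(1/\eps).
\end{equation}
\end{corollary}

\begin{proof}
The laws compatible with $\widehat\Lambda$ are pairwise $2\eps$-close, so the
midrange of their values of $\log A_p$ errs by at most $\frac12\Ec_p(2\eps)$.
Conversely, two $2\eps$-close laws are both compatible with
$\frac12(\Lambda_\mu+\Lambda_\nu)$, and every rule errs by at least half the
difference on one of them.
\end{proof}

The deconvolution theorem of~\cite{ataei} delivers the curve of a signal with
small relative error, and the corollary says what an error that is uniform in
the order costs in the means of the signal. The supremum in
Theorem~\ref{thm:main} runs over datasets of all sizes, and at fractional
orders this is essential.

\begin{proposition}[Few distinct values]\label{prop:few}
If $\mu$ and $\nu$ are $\eps$-close and each is supported on at most $k$
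points, then $|D(p)|\le(k+1)\eps$ for $0<p<1$.
\end{proposition}

\begin{proof}
Put $J=\lceil k/2\rceil$ and suppose, exchanging the laws if necessary, that
$d=D(p)>2J\eps$. By Lemma~\ref{lem:convex}(i), the function $D-d/2$ is negative
at $j$ and positive at $j+p$ for all integers $|j|\le J$. The nonzero
exponential sum $Z_\nu-e^{d/2}Z_\mu$ then has at least $4J+1>2k$ real zeros. It
has at most $2k$ terms, which contradicts Descartes' rule of signs.
\end{proof}

Nearly extremal pairs at these orders must therefore contain at least a
constant multiple of $\log(1/\eps)$ distinct values.

%=====================================================================
\section{Frequency Calculus}\label{sec:freq}
%=====================================================================

For close laws the difference $Z_\nu-Z_\mu$ is small relative to $Z_\mu$ on the
real axis, and by bound \eqref{eq:ridge} it has limited room to grow off the
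axis. An oscillation of frequency $\omega$ along the axis forces growth at rate
$\omega$ across it. This section determines how much oscillation the available
room permits.

\begin{definition}[Local frequency]\label{def:freq}
Let $u:\R\to\R$ be convex with $|u'|\le R/2$, and let $\ell>0$. An entire
function $F$ is \emph{$(u,\ell)$-dominated} if for all real $x$ and $y$
\begin{equation}\label{eq:dom}
|F(x)|\le e^{u(x)},\qquad |F(x+iy)|\le e^{u(x)+\ell}.
\end{equation}
Its \emph{local frequency} is the lower semicontinuous function
\begin{equation}\label{eq:Omega}
\Omega(x)\eqdef\sup_{y\ne0}
\frac{\bigl(\log|F(x+iy)|-u(x)\bigr)_+}{|y|}\in[0,\infty].
\end{equation}
\end{definition}

\begin{restatable}[Frequency budget]{theorem}{thmbudget}\label{thm:budget}
Let $F$ be $(u,\ell)$-dominated, with $|u'|\le R/2$. For every $\omega>0$,
\begin{equation}\label{eq:budget}
\int_{\{\Omega>\omega\}}\Omega(x)\dd x\;\le\;\omega\,N(R,\omega)\,\ell .
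\end{equation}
\end{restatable}

The inequality is uniform in $u$ and holds for every $\ell$. In particular the
frequency exceeds $\omega$ on a set of length at most $N(R,\omega)\ell$. The
proof compares $\log|F|$ with the largest subharmonic function obeying the same
bounds, whose complex gradient is holomorphic on a comb domain, and composes
that gradient with the function $U$ of the next lemma.

For odd $k\ge1$ put $\lambda_k=k\pi/(2r)$ and $a_k=4(-1)^{(k-1)/2}/(\pi k)$, so
that $\sum_ka_k\cos\lambda_k\xi=1$ on $(-r,r)$. The \emph{extremal potential}
with parameters $(r,\omega)$ is the even holomorphic function
\begin{equation}\label{eq:V}
V(t)\eqdef-\sum_{k=1,3,5,\dots}\frac{a_k\cos\lambda_kt}{\cosh\lambda_k\omega-1},
\qquad|\Im t|<\omega .
\end{equation}
For $|\xi|\le r$ we set
\begin{equation}\label{eq:g}
g(\xi,\eta)\eqdef
\begin{cases}
V(\xi)-\Re V(\xi+i\eta),&|\eta|<\omega,\\
|\eta|/\omega,&|\eta|\ge\omega,
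\end{cases}
\qquad U(\xi+i\eta)\eqdef V(\xi)-g(\xi,\eta).
\end{equation}

\begin{restatable}[Extremal potential]{lemma}{lempot}\label{lem:pot}
For all $r,\omega>0$:
\begin{enumerate}
\item $\Re V=0$ on the lines $\Re t=\pm r$, and $2V'(r)=N(2r,\omega)$;
\item $0\le g(\xi,\eta)\le(\eta/\omega)^2$ for $|\xi|\le r$ and
$|\eta|<\omega$, and $V$ is strictly convex on $[-r,r]$;
\item $U$ is continuous and subharmonic on the strip $|\xi|<r$.
\end{enumerate}
\end{restatable}

The potential is designed so that its real part drops by exactly one between
the bottom and the top of a rectangle and is constant on the two sides. The
next lemma converts the local frequency into bounds of Bernstein type.

\begin{restatable}[Local bounds]{lemma}{lemlocal}\label{lem:local}
Let $F$ be $(u,\ell)$-dominated, with $|u'|\le R/2$, and let $x\in\R$. Then:
\begin{enumerate}
\item $\log|F(x+z)|\le u(x)+RY+2\int_{x-2Y}^{x+2Y}\Omega$ for $Y>0$ and
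$|z|\le Y$;
\item $|F'(x)|\le e^{u(x)+R+4}\bigl(2+\int_{x-2}^{x+2}\Omega\bigr)$.
\end{enumerate}
\end{restatable}

These results give the first half of the main theorem.

\begin{restatable}[Upper bound]{proposition}{propupper}\label{prop:upper}
For every $p\in\R$, as $\eps\to0$,
\[
\Ec_p(\eps)\le\bigl(\kappa_p(R)+o(1)\bigr)\,\eps\log(1/\eps).
\]
\end{restatable}

The proof views $D$ on two scales. On the unit scale $D$ is nearly periodic,
and its periodic profile changes only over distances of order
$\ell=\log(1/\eps)$. In the limit almost every profile is a trigonometric
polynomial, and Theorem~\ref{thm:budget} bounds the integral of its degree by
$N(R,2\pi)$. Bernstein's inequality charges each profile in proportion to its
degree. This is why bound \eqref{eq:budget} has to control the integral of the
frequency, and not only the length of the set on which it is large.

%=====================================================================
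\section{Extremal Data}\label{sec:ext}
%=====================================================================

The potential that certifies the upper bound also builds the laws that attain
it. In the variable $t=\log X$, translating an analytic density by $2\pi i$
multiplies its partition function by the periodic factor $e^{-2\pi is}$, up to
boundary terms. For the Gaussian density $e^{-\ell t^2/(4\pi^2)}$ the translate
is larger in modulus by exactly $e^{\ell}$, and adding a small multiple of its
imaginary part gives the modulation of Stieltjes and Heyde~\cite{heyde}.

On a bounded interval the density $e^{-\ell V}$, with $\omega$ slightly above
$2\pi$, takes the place of the Gaussian. By Lemma~\ref{lem:pot}(ii) its
translate is larger by a factor less than $e^\ell$, and by
Lemma~\ref{lem:pot}(i) it does not grow along the vertical sides. An analytic
amplitude that is small on those sides suppresses the boundary terms and makes
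the modulation fade. The resulting difference of free energies is close to a
sine wave under a triangular envelope, of slope $\eps$ and base
$N(R,2\pi)\ell$.

\begin{restatable}[Lower bound]{proposition}{proplower}\label{prop:lower}
Let $p\in\R$ and $\kappa'<\kappa_p(R)$. For all small $\eps$ there are two
$\eps$-close datasets $\mu,\nu$ of equal size, with entries in $[m,M]$, such
that
\[
\Bigl|\log\frac{A_p(\nu)}{A_p(\mu)}\Bigr|\ge\kappa'\,\eps\log(1/\eps).
\]
\end{restatable}

\begin{remark}[Sharpness of the budget]\label{rem:sharp}
The constant in bound \eqref{eq:budget} is optimal for all $R$ and $\omega$.
Rescaling $z$ shows that the best coefficient of $\ell$ depends only on
$R/\omega$, as does $\omega N(R,\omega)$. If it were $2\pi N'$ at
$(R_1,2\pi)$, with $N'<N(R_1,2\pi)$, then the proof of
Proposition~\ref{prop:upper} would give the constant $\pi N'$ at $p=0$ for
every $R<R_1$. For $R$ near $R_1$ this contradicts
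Proposition~\ref{prop:lower}.
\end{remark}

%=====================================================================
\section{Conclusion}\label{sec:concl}
%=====================================================================

This paper determined the precision with which the Lehmer curve of bounded data
fixes their power means. Nonzero integer orders are recovered without loss. The
geometric mean and every fractional order lose one logarithm, with a constant
that factors into a cardinal sine of the order and a series of Eisenstein type
in the dynamic range. The periodic gauge that rigidity excludes for bounded
data thus survives in approximate form, and the frequency budget measures
exactly how long it can last.

Two questions remain. The upper bound is proved by compactness and gives no
rate of convergence. A second term would matter most for narrow ranges, where
the leading constant is exponentially small. The other question concerns
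unbounded laws of subgeometric growth, such as the Gamma and Weibull families.
They are rigid, and it would be of interest to know how the modulus
deteriorates as the permitted growth approaches the geometric frontier.

\appendix
%=====================================================================
\section{Proofs}\label{app:proofs}
%=====================================================================

We repeat each deferred statement and then prove it. Standard facts about
subharmonic functions are used without comment; see~\cite{ransford}. One of
them recurs: a function satisfies the sub-mean inequality at any point where it
touches a subharmonic minorant. The potential comes first, since both bounds
depend on it.

\lempot*

\begin{proof}
\emph{Assertion (i).} One has
$\Re\cos\lambda_k(\xi+i\eta)=\cos\lambda_k\xi\,\cosh\lambda_k\eta$ and
$\cos\lambda_kr=0$. Also $a_k\lambda_k\sin\lambda_kr=2/r$, so that
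$V'(r)=r^{-1}\sum_k\sinh^{-2}(\lambda_k\omega/2)=\frac12N(2r,\omega)$.

\emph{Assertion (ii).} The function $g$ is even in $\eta$, and for
$0\le\eta<\omega$
\begin{equation}\label{eq:gseries}
g(\xi,\eta)=\sum_ka_k
\Bigl(\frac{\sinh(\lambda_k\eta/2)}{\sinh(\lambda_k\omega/2)}\Bigr)^{2}
\cos\lambda_k\xi .
\end{equation}
Given bounded even data on the top of the rectangle $(-r,r)\times(0,\omega/2)$,
solve the Dirichlet problem with zero data on the other three sides, and let
$P$ map the data to the values of the solution at height $\eta/2$. By
separation of variables, $P$ multiplies $\cos\lambda_k\xi$ by
$\sinh(\lambda_k\eta/2)/\sinh(\lambda_k\omega/2)$, so $g(\cdot,\eta)=P^21$. By
the maximum principle, $P$ preserves positivity and $P1\le\eta/\omega$. This
gives the two bounds. Since $g=\frac12V''(\xi)\eta^2+O(\eta^4)$, it follows
that $V''\ge0$ on $[-r,r]$. The convexity is strict because $V$ is analytic and
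$V'(r)>0=V'(0)$.

\emph{Assertion (iii).} The squared ratio in series \eqref{eq:gseries} equals
$e^{-\lambda_k(\omega-\eta)}+O(e^{-\lambda_k\omega})$, uniformly for
$0\le\eta\le\omega$, and the error vanishes at $\eta=\omega$. As
$\eta\uparrow\omega$, therefore, $g$ differs by a uniform $o(1)$ from an Abel
mean of $\sum_ka_k\cos\lambda_k\xi$, and so tends to $1$ locally uniformly on
$(-r,r)$. Thus $U$ is continuous. It is harmonic for $|\eta|<\omega$. At every
other point it touches the function $V(\xi)-|\eta|/\omega$, which by assertion
(ii) is a minorant of $U$ and is subharmonic off the real axis.
\end{proof}

We turn to the frequency inequality.

\thmbudget*

\begin{proof}
\emph{Reduction.} Let $u_n$ interpolate $u$ linearly at the points of
$2^{-n}\Z\cap[-n,n]$ and continue with slope $-r$ on the left and $r$ on the
right, where $r=R/2$. Then $u_n$ is convex, $u_n\ge u$, and $u_n\to u$
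pointwise. So $F$ is $(u_n,\ell)$-dominated, and the corresponding frequencies
satisfy $\Omega\le\liminf_n\Omega_n$. By Fatou's lemma we may assume that $u$
is piecewise linear, with kinks $x_1<\dots<x_n$ and extreme slopes $\pm r$. We
regard $u$ also as the subharmonic function $z\mapsto u(x)$.

\emph{The majorant.} Let $\Sc$ be the class of continuous functions $\phi$ on
the closed upper half-plane, subharmonic in its interior, with $\phi\le u+\ell$
everywhere and $\phi\le u$ on $\R$. Put $v=\sup\Sc$. The class contains $u$,
$\max(u,\log|F(z)|)$ and $\max(u,\log|F(\bar z)|)$.

Let $\phi\in\Sc$ with $\phi\ge u$. For real $h$ the function $\phi(z+h)-r|h|$
lies in $\Sc$, so $v$ is $r$-Lipschitz in $x$. For $h>0$ the function equal to
$\phi(z-ih)$ for $y\ge h$ and to $u$ for $y\le h$ lies in $\Sc$, so $v$ is
nondecreasing in $y$. For $0<h<1$ the two-constants theorem in the half-disc of
radius $\sqrt h$ about $x$ gives $\phi(x+ih)\le u(x)+(r+2\ell)\sqrt h$. Hence
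$\phi(z+ih)-(r+2\ell)\sqrt h$ lies in $\Sc$, and
$v(z+ih)\le v(z)+(r+2\ell)\sqrt h$. Thus $v$ is continuous, and consequently
$v\in\Sc$. By Poisson modification in small discs, $v$ is harmonic on
\[
G\eqdef\{z:\ y>0,\ v(z)<u(x)+\ell\}.
\]

Extend $v$ to the plane by $v(x-iy)=2u(x)-v(x+iy)$. The extension is
subharmonic. Indeed, on the mirror image of $G$ it is $2u$ minus a harmonic
function; at the other points of the lower half-plane it touches the minorant
$u-\ell$; and its mean over a circle centred on $\R$ equals that of $u$. It
follows that $\frac12\bigl(v(z+ih)+v(z-ih)\bigr)$ lies in $\Sc$, and so is at
most $v(z)$ for $y\ge0$. Hence $v$ is concave in $y\ge0$, and
\begin{equation}\label{eq:Omv}
\Omega(x)\le\sup_{y>0}\frac{v(x+iy)-u(x)}{y}=v_y(x),
\end{equation}
where $v_y(x)$ is the derivative at $y=0+$.

\emph{The comb.} In a vertical strip free of kinks, $v-u$ is subharmonic and
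vanishes on $\R$, so it stays below $\ell$ by the maximum principle. Above each
kink it does reach $\ell$. To see this, choose $c>0$ and an affine $l$ with
$l(x_j)=u(x_j)$ and $u\ge l+2c|x-x_j|$. Put $Y=\ell/c$ and
\[
\phi_0(z)=l(x)+\ell+\frac cY\,\Re(z-x_j-2iY)^2 .
\]
On the square $|x-x_j|\le Y$, $|y-2Y|\le Y$ one has
$\phi_0-u\le\ell-c|x-x_j|-(c/Y)(y-2Y)^2$. This is at most $\ell$ inside and at
most $0$ on the boundary. So $\max(u,\phi_0)$, continued by $u$ outside the
square, lies in $\Sc$, and it equals $u+\ell$ at the centre. By monotonicity in
$y$, the set $G$ is the upper half-plane with $n$ slits
$\{x_j+iy:y\ge y_j\}$ removed, where $0<y_j<\infty$.

\emph{The gradient.} The function $\tau=v_x-iv_y$ is holomorphic on $G$, with
$|\Re\tau|\le r$. Its boundary behaviour follows from Schwarz reflection.
\begin{enumerate}[label=(\alph*)]
\item It extends analytically across $\R$ away from the kinks, with
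$\Re\tau=u'$ there. It extends across each side of a slit away from the tip.
Since $v$ is constant on the slit, $\tau$ is real there and $v_{xx}=-v_{yy}=0$.
\item Near a kink, subtracting from $v$ a real multiple of
$\Re\bigl(i(z-x_j)\log(z-x_j)\bigr)$ leaves affine boundary values. So
$\tau=O\bigl(\bigl|\log|z-x_j|\bigr|\bigr)$ and $\tau'=O(|z-x_j|^{-1})$.
\item Near a tip $z_j$, the variable $\zeta=\sqrt{-i(z-z_j)}$ maps the slit
disc to an upper half-disc, in which $v-v(z_j)=\Im\sum_{k\ge1}c_k\zeta^k$ with
real $c_k$. Boundedness of $\Re\tau$ forces $c_1=0$. So $\tau$ is bounded and
$\tau'=O(|z-z_j|^{-1/2})$.
\item High in the channel between two consecutive slits, $v-u-\ell$ is bounded
and harmonic and vanishes on both walls. So $\tau-u'$ and $\tau'$ decay
exponentially as $y\to\infty$.
\item In the quadrant $x>x_n$ the bounded harmonic function
$v-u-\frac{2\ell}\pi\arg(z-x_n)$ vanishes on both sides near infinity. After
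two reflections it is harmonic at infinity, and it is $O(|z|^{-2})$. So $\tau$
has the Laurent expansion
\begin{equation}\label{eq:laurent}
\tau(z)=r-\frac{2i\ell}{\pi(z-x_n)}+O(|z|^{-3}).
\end{equation}
The quadrant $x<x_1$ is symmetric.
\end{enumerate}

\emph{Green's formula.} Fix $r'>r$ and take $V$, $g$ and $U$ with parameters
$(r',\omega)$. Let $U_\delta$ be the convolution of $U$ with a radial mollifier
of radius $\delta<\min(r'-r,\omega/2)$. Near the strip $|\xi|\le r$ it is
smooth and subharmonic, on that strip its gradient is bounded, and it equals
$\Re V$ for $|\eta|<\omega/2$. The function $\Phi=U_\delta\circ\tau$ is smooth
and subharmonic on $G$.

Truncate $G$ by the quarter circles of large radius $X$ about $x_1$ and $x_n$
and by the segment joining them at height $X$, and remove small discs about the
tips and the kinks. On the resulting domain, with the two sides of each slit
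counted separately and $\partial_{\mathbf n}$ the outward derivative,
\begin{equation}\label{eq:green}
0\le\iint y\,\Delta\Phi
=\oint\bigl(y\,\partial_{\mathbf n}\Phi-\Phi\,\partial_{\mathbf n}y\bigr).
\end{equation}
The contributions of the small circles tend to zero with their radii, by (b)
and (c). The slits contribute nothing, because there
$\partial_{\mathbf n}y=0$ and $\Phi_x=V'(\tau)v_{xx}=0$ by (a). The real axis
contributes $\int_{x_1-X}^{x_n+X}\Phi\dd x$. By (d) the top segment contributes
$-\int_{x_1}^{x_n}V(u')\dd x+o(1)$. On the arc $z=x_n+Xe^{i\theta}$, expansion
\eqref{eq:laurent} gives
\[
\Phi=V(r)-\frac{2\ell V'(r)\sin\theta}{\pi X}+O(X^{-2}),\qquad
\partial_{\mathbf n}\Phi=\frac{2\ell V'(r)\sin\theta}{\pi X^2}+O(X^{-3}),
\]
so this arc contributes
\[
\int_0^{\pi/2}\Bigl(\frac{4\ell V'(r)}\pi\sin^2\theta-XV(r)\sin\theta\Bigr)
\dd\theta+o(1)=\ell V'(r)-XV(r)+o(1).
\]
The left arc contributes the same, $V$ being even. Summing and letting
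$X\to\infty$ gives
\[
\int_\R\bigl(V(u'(x))-U_\delta(\tau(x))\bigr)\dd x\le2\ell V'(r).
\]
The integrand is $O(x^{-2})$ and, outside a fixed bounded set, does not depend
on $\delta$. Also $U_\delta\to U$ uniformly on $|\xi|\le r$. Letting
$\delta\to0$ and using Lemma~\ref{lem:pot}, we obtain
\begin{equation}\label{eq:trace}
\int_\R g\bigl(u'(x),v_y(x)\bigr)\dd x\le2\ell V'(r)\le N(2r',\omega)\,\ell .
\end{equation}
Since $g\ge0$, and $g=\eta/\omega$ for $\eta\ge\omega$, bounds \eqref{eq:Omv}
and \eqref{eq:trace} give the theorem as $r'\downarrow r$.
\end{proof}

\lemlocal*

\begin{proof}
\emph{Assertion (i).} The disc of radius $Y$ about $x+z$ lies in the square of
half-side $2Y$ about $x$. At a point $x'+iy$ of that square,
$\log|F|\le u(x)+RY+2Y\Omega(x')$. The vertical chords of the disc have length
at most $2Y$, so the area sub-mean inequality gives the claim, with $4/\pi$ in
place of $2$.

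\emph{Assertion (ii).} Let $I=\int_{x-2}^{x+2}\Omega$, which we may assume
finite. The function $\log|F(x+z)|-u(x)-R$ is at most $2I$ on the unit disc and
at most $0$ on its real diameter. In either half-disc the harmonic measure of
the arc at $z$ is at most $2|z|$, so the function is at most $4I|z|$. Cauchy's
estimate on the circle $|z|=1/(2+I)$ completes the proof.
\end{proof}

We can now prove the upper bound.

\propupper*

\begin{proof}
Write $N=N(R,2\pi)$. Take any sequence of $\eps_i$-close pairs with
$\eps_i\to0$, and put $\ell_i=\log(1/\eps_i)$. It suffices to find a
subsequence along which
\begin{equation}\label{eq:goal}
\limsup\frac{|D_i(p)|}{\eps_i\ell_i}\le N|\sin\pi p|,\qquad
\limsup\frac{|D_i'(0)|}{\eps_i\ell_i}\le\pi N .
\end{equation}
We usually omit the index. Constants $C$ depend only on $R$, and constants
$C_A$ also on $A$.

\emph{Two dominated functions.} Put $d=\max\bigl(\eps\ell,\max_{[0,1]}|D|\bigr)$.
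By Lemma~\ref{lem:convex}, $d\to0$, so we may assume $\ell\ge1$ and
$\eps\le d\le\frac12$. The same lemma gives
\begin{equation}\label{eq:Dsize}
|D(x)|\le d+\eps(|x|+1)\le2d\,(1+|x|/\ell).
\end{equation}
Define
\[
F=\frac{Z_\nu-Z_\mu}d,\qquad u(x)=K_\mu(x)+\frac{2|x|}\ell+\log6 .
\]
On the real axis $F=Z_\mu(e^D-1)/d$, and off it
$|F(x+iy)|\le Z_\mu(x)(1+e^{D(x)})/\eps$ by bound \eqref{eq:ridge}. With bound
\eqref{eq:Dsize}, this shows that $F$ is $(u,\ell)$-dominated, with range
$R+4/\ell$ in place of $R$. Let $\Omega$ be its local frequency.
Theorem~\ref{thm:budget} at $\omega=1$ gives, for every interval $J$,
\begin{equation}\label{eq:avg}
\int_J\Omega\le|J|+C\ell .
\end{equation}

Next put $H=\Lambda_\nu-\Lambda_\mu$ and
\[
F_1(z)=\frac{Z_\nu(z)Z_\mu(z-1)-Z_\mu(z)Z_\nu(z-1)}{3\eps},\qquad
u_1(x)=K_\mu(x)+K_\nu(x-1).
\]
On the real axis $F_1=e^{u_1}(e^H-1)/(3\eps)$, and off it
$|F_1|\le e^{u_1}(1+e^\eps)/(3\eps)$. So $F_1$ is $(u_1,\ell)$-dominated, with
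range $2R$; let $\widetilde\Omega$ be its local frequency. Differentiating
$e^H-1=3\eps F_1e^{-u_1}$ and applying Lemma~\ref{lem:local}(ii) gives
$|H'(x)|\le C\eps\bigl(1+\int_{x-2}^{x+2}\widetilde\Omega\bigr)$. Sum this over
$x=s+1,\dots,s+k$ and use Theorem~\ref{thm:budget}. For all $s\in\R$, integers
$k\ge0$ and $\omega\ge1$,
\begin{equation}\label{eq:transport}
|D'(s+k)-D'(s)|\le C\eps\,\omega\bigl(k+N(2R,\omega)\ell\bigr).
\end{equation}

\emph{The limiting profile.} By bound \eqref{eq:avg} some integer
$j\in[0,\ell]$ has $\int_{j-2}^{j+3}\Omega\le C$. Differentiating
$e^D-1=d\,Fe^{-K_\mu}$ and applying Lemma~\ref{lem:local}(ii) gives
$|D'|\le Cd$ on $[j,j+1]$. By bound \eqref{eq:transport}, $|D'|\le C_Ad$ on
$[-A\ell,A\ell]$ for every $A$. The functions
\[
T^{(i)}_a(\theta)\eqdef\frac{D_i(\lfloor\ell_ia\rfloor+\theta)}{d_i},
\qquad(a,\theta)\in\R^2,
\]
are thus uniformly bounded and uniformly Lipschitz in $\theta$ on compact sets.
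Lemma~\ref{lem:convex}(i) gives
$|T^{(i)}_a-T^{(i)}_{a'}|\le(\eps\ell/d)|a-a'|+1/\ell$. By the
Arzel\`a--Ascoli argument we may pass to a subsequence along which
\[
\frac{\eps\ell}d\to\lambda\in[0,1],\qquad
\frac{D'(0)}d\to\alpha,\qquad
T^{(i)}_a(\theta)\to T_a(\theta)\ \text{ locally uniformly on }\R^2 .
\]
The limit is continuous, $1$-periodic in $\theta$ and $\lambda$-Lipschitz in
$a$, and $T_0(0)=0$. Let $n(a)\in\{0,1,\dots,\infty\}$ be the degree of the
Fourier series of $T_a$, with $n(a)=0$ for constants. It is lower
semicontinuous in $a$.

\emph{The integral of the degree.} We show that
\begin{equation}\label{eq:degree}
\int_\R n(a)\dd a\le N .
\end{equation}
Fix $\omega\in(0,2\pi)$, write $j=\lfloor\ell a\rfloor$, and put
\[
Q_i(a)=\int_\R\bigl(\Omega+\ell K_\mu''\bigr)(j+\theta)\,e^{-|\theta|}\dd\theta,
\qquad
B_i(a)=\int_j^{j+1}\Omega\,\mathbf 1_{\{\Omega>\omega\}} .
\]
Bound \eqref{eq:avg} and $\int K_\mu''\le R$ give $\int_{-A}^AQ_i\le C_A$.
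Theorem~\ref{thm:budget} gives $\int_\R B_i\le\omega N(R+4/\ell,\omega)$. Call
$a$ \emph{good} if $\liminf_iQ_i(a)<\infty$. By Fatou's lemma almost every $a$
is good.

Fix a good $a$ and any subsequence along which $Q_i(a)$ is bounded. The
functions $\rho_i(\theta)=K_\mu(j+\theta)-K_\mu(j)-K_\mu'(j)\theta$ satisfy
$\rho_i(0)=0$ and $|\rho_i'(\theta)|\le e^{|\theta|}Q_i(a)/\ell$, so they tend
to zero locally in $C^1$. The entire functions
\[
h_i(z)=F(j+z)\exp\bigl(-K_\mu(j)-K_\mu'(j)z\bigr)
\]
are locally uniformly bounded, by Lemma~\ref{lem:local}(i). On the real axis
$h_i(\theta)=e^{\rho_i(\theta)}(e^{D(j+\theta)}-1)/d\to T_a(\theta)$. By
Vitali's theorem they converge locally uniformly to an entire periodic
extension of $T_a$. In particular, along this subsequence,
\begin{equation}\label{eq:derivconv}
D'(j)/d\longrightarrow T_a'(0).
\end{equation}
Let $\Omega_*(\theta)$ be the limit inferior of $\Omega(j+\theta)$ along the
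subsequence. It is locally integrable by Fatou's lemma, and definition
\eqref{eq:Omega} gives in the limit
\begin{equation}\label{eq:type}
|T_a(\theta+iy)|\le6e^{2|a|}\,e^{\Omega_*(\theta)|y|},\qquad y\ne0 .
\end{equation}
Averaging the logarithm of this bound over unit discs gives
$\log|T_a(\theta+iy)|\le C'(1+|y|)$ for $0\le\theta\le1$ and some $C'$. An
entire periodic function of exponential type is a trigonometric polynomial, so
$n(a)<\infty$. If $n(a)\ge1$, then $\log|T_a(\theta+iy)|\sim2\pi n(a)|y|$ as
$|y|\to\infty$, since $T_a$ is real on $\R$. Bound \eqref{eq:type} then forces
$\Omega_*\ge2\pi n(a)>\omega$ everywhere. Hence
$\liminf B_i(a)\ge2\pi n(a)$ along the subsequence, and this is trivially true
if $n(a)=0$.

It follows that $\liminf_i\bigl(B_i(a)+\delta Q_i(a)\bigr)\ge2\pi n(a)$ along
the full sequence, for every good $a$ and every $\delta>0$. Fatou's lemma gives
\[
2\pi\int_{-A}^An(a)\dd a\le\omega N(R,\omega)+\delta C_A .
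\]
Letting $\delta\to0$, then $A\to\infty$ and $\omega\uparrow2\pi$, proves bound
\eqref{eq:degree}.

\emph{Bernstein's inequality.} A real trigonometric polynomial $T$ of period
one and degree at most $n$ satisfies the Bernstein--Szeg\H{o} inequality
$T'^2+(2\pi n)^2T^2\le(2\pi n)^2\|T\|_\infty^2$; see~\cite[Section~5.1]{be}.
For $T\ne0$ it makes $\arcsin(T/\|T\|_\infty)$ Lipschitz with constant
$2\pi n$. So $|T(p)-T(0)|\le2\|T\|_\infty|\sin n\psi|$ for some $\psi$ with
$|\psi|\le\pi\operatorname{dist}(p,\Z)$. Since $|\sin n\psi|\le n|\sin\psi|$,
\begin{equation}\label{eq:bern}
|T(p)-T(0)|\le2|\sin\pi p|\,n\|T\|_\infty,\qquad
|T'(0)|\le2\pi\,n\|T\|_\infty .
\end{equation}
Write either inequality as $|\mathcal AT|\le2c\,n\|T\|_\infty$, where
$\mathcal A$ is a linear functional and $c$ is $|\sin\pi p|$ or $\pi$.

Let $\sigma_L$ denote the $L$th Fej\'er mean. The map $a\mapsto\sigma_LT_a$ is
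$\lambda$-Lipschitz in the supremum norm and takes values in a
finite-dimensional space. Each Fourier coefficient of $T_a$ is Lipschitz in
$a$, so its derivative vanishes almost everywhere on its zero set. For almost
every $a$, therefore, $\partial_a\sigma_LT_a$ has degree at most $n(a)$ and
norm at most $\lambda$. Apply bound \eqref{eq:bern}, integrate in $a$, and let
$L\to\infty$. For good $a'<a''$ this gives
\[
|\mathcal AT_{a''}-\mathcal AT_{a'}|\le2c\lambda\int_{a'}^{a''}n(a)\dd a .
\]
By bound \eqref{eq:degree}, on each side of a good point $a$ there is a good
point at which $n=0$, and $\mathcal AT$ vanishes there. Adding the estimates
from the two sides gives
\begin{equation}\label{eq:good}
|\mathcal AT_a|\le c\lambda N\qquad\text{for every good }a .
\end{equation}

\emph{Return to the origin.} Letting $a\to0$ through good points gives
$|T_0(p)|\le\lambda N|\sin\pi p|$ for all $p$, by continuity. For good $a>0$,
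bound \eqref{eq:transport}, limit \eqref{eq:derivconv} and bound
\eqref{eq:good} give
\[
|\alpha|\le\pi\lambda N+C\omega\bigl(a+N(2R,\omega)\bigr),\qquad\omega\ge1 .
\]
Letting $a\downarrow0$ and then $\omega\to\infty$ yields
$|\alpha|\le\pi\lambda N$. Finally $\lambda>0$. For if $\lambda<1$, then
$d=\max_{[0,1]}|D|$ eventually, so that $1=\max|T_0|\le\lambda N$. Dividing by
$\lambda$ gives bounds \eqref{eq:goal}.
\end{proof}

It remains to construct the extremal data.

\proplower*

\begin{proof}
We describe laws by their densities in $t=\log X\in[-r,r]$. They are normalized
only at the end, which does not affect their curves. Put $\ell=\log(1/\eps)$.
Fix $0<r_0<r$, $\omega>2\pi$ and $0<\gamma<1$, and let $V$ be the extremal
potential with parameters $(r_0,\omega)$. Constants may depend on these choices
and on the function $b$ below, but not on $\ell$ or $s$.

\emph{The first law.} Let $W=V$ on $[-r_0,r_0]$ and $W(t)=V'(r_0)(|t|-r_0)$ for
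$r_0\le|t|\le r$. By Lemma~\ref{lem:pot}, $W$ is convex and $C^1$, with a
unique minimum at $0$. Put $\dd\mu=e^{-\ell W(t)}\dd t$. Integrating over one
of the two outer intervals gives, for $\ell\ge1$,
\begin{equation}\label{eq:Zlow}
Z_\mu(s)\ge c\,\ell^{-1}e^{r_0|s|},\qquad s\in\R .
\end{equation}

\emph{The amplitude.} Choose $b\in C_c^\infty(-r_0,r_0)$ with $|b'|\le V''$ and
$b(0)\ge\gamma V'(r_0)$. For instance, take $b(t)=\int_{|t|}^{r_0}\chi V''$ for
a suitable cutoff $\chi\in C_c^\infty(0,r_0)$ with $0\le\chi\le1$. Put
$\beta(s)=\E_{\mu_s}[b(t)]$, so that $\beta'(s)=\Cov_{\mu_s}(b,t)$. Both
$W'+b$ and $W'-b$ are nondecreasing, so both have nonnegative covariance with
$t$. Hence $|\beta'(s)|\le\Cov_{\mu_s}(W',t)$. If $q$ and $\bar t$ are the
density and the mean of $\mu_s$, then $q'=(s-\ell W')q$, and
\[
\ell\,\Cov_{\mu_s}(W',t)=-\int_{-r}^r(t-\bar t)\,q'\dd t
=1-\bigl[(t-\bar t)\,q\bigr]_{-r}^{r}\le1 .
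\]
Since $\mu_0$ concentrates at the origin as $\ell\to\infty$, we conclude that
\begin{equation}\label{eq:beta}
\sup_\R|\beta'|\le1/\ell,\qquad
\beta(s)\to b(0)\quad\text{for each fixed }s .
\end{equation}

To make the amplitude analytic, write $b(t)=B\bigl(\sin(\pi t/2r_0)\bigr)$ on
$[-r_0,r_0]$, with $B\in C_c^\infty(-1,1)$. Let $B_\ell$ be the entire function
obtained by restricting the Fourier integral of $B$ to frequencies in
$[-\sqrt\ell,\sqrt\ell]$. Then $B_\ell=B+O(\ell^{-3})$ uniformly on $\R$, and
$|B_\ell(\zeta)|\le Ce^{\sqrt\ell|\Im\zeta|}$. Put
\[
b_\ell(t)=B_\ell\bigl(\sin(\pi t/2r_0)\bigr),\qquad
f(t)=b_\ell(t)\,e^{-\ell V(t)} .
\]
The function $f$ is holomorphic near the rectangle
$[-r_0,r_0]+i[0,2\pi]$. On the bottom side $b_\ell=b+O(\ell^{-3})$. The sine
maps the vertical sides into $\R\setminus(-1,1)$, where $B$ vanishes, and
$\Re V=0$ on those sides. So $f=O(\ell^{-3})$ there. On the top side,
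Lemma~\ref{lem:pot}(ii) gives
\begin{equation}\label{eq:top}
|f(t+2\pi i)|\le C\exp\bigl(C\sqrt\ell+(2\pi/\omega)^2\ell\bigr)\,e^{-\ell V(t)} .
\end{equation}

\emph{The second law.} Define
\begin{equation}\label{eq:nu}
\dd\nu=\dd\mu+\gamma\eps\ell\;\Im\bigl[e^{i\pi p}f(t+2\pi i)\bigr]\,
\mathbf 1_{[-r_0,r_0]}(t)\dd t .
\end{equation}
Since $\eps=e^{-\ell}$ and $\omega>2\pi$, bound \eqref{eq:top} gives
$\nu\ge\frac12\mu$ for small $\eps$. For real $s$, Cauchy's theorem on the
rectangle gives
\[
\int_{-r_0}^{r_0}f(t+2\pi i)\,e^{st}\dd t
=e^{-2\pi is}\Bigl(\int_{-r_0}^{r_0}f(t)\,e^{st}\dd t+I(s)\Bigr),
\]
where $I$ collects the two vertical sides and
$|I(s)|+|I'(s)|\le C\ell^{-3}e^{r_0|s|}$. Dividing by $Z_\mu$, and using bound
\eqref{eq:Zlow} and $|Z_\mu'|\le rZ_\mu$, we obtain
\begin{equation}\label{eq:ratio}
\log\frac{Z_\nu(s)}{Z_\mu(s)}
=\gamma\eps\ell\,\bigl(\beta(s)\sin(\pi p-2\pi s)+\varrho(s)\bigr),\qquad
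\sup_\R\bigl(|\varrho|+|\varrho'|\bigr)=O(\ell^{-2}).
\end{equation}
The remainder includes the error $O(\eps\ell)$ from linearizing the logarithm.
The sine has period one, so relations \eqref{eq:beta} and \eqref{eq:ratio}
give, for small $\eps$,
\begin{equation}\label{eq:strict}
\sup_\R|\Lambda_\nu-\Lambda_\mu|\le\gamma\eps\bigl(1+O(1/\ell)\bigr)<\eps .
\end{equation}

Now normalize both measures. For $p\ne0$ take the difference of expression
\eqref{eq:ratio} at $s=p$ and $s=0$ and divide by $p$; for $p=0$ take its
derivative at $s=0$. In both cases
\[
\Bigl|\log\frac{A_p(\nu)}{A_p(\mu)}\Bigr|
=\Bigl(2\pi\gamma\,b(0)\Bigl|\frac{\sin\pi p}{\pi p}\Bigr|+o(1)\Bigr)\eps\ell .
\]
Here $2\pi\gamma\,b(0)\ge\gamma^2\pi N(2r_0,\omega)$, which tends to
$\kappa(R)$ as $\gamma\uparrow1$, $r_0\uparrow r$ and $\omega\downarrow2\pi$.
For a suitable choice of the parameters the left side therefore exceeds
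$\kappa'\eps\ell$ for all small $\eps$.

\emph{Passage to datasets.} Fix such an $\eps$, and let $\mu^{(n)}$ and
$\nu^{(n)}$ be empirical laws of $n$ points of $[m,M]$ converging weakly to
$\mu$ and $\nu$. Their power means converge, and their curves converge
pointwise. All the log-curves are nondecreasing with values in $[-r,r]$. The
limits $\Lambda_\mu$ and $\Lambda_\nu$ are continuous and tend to $\pm r$ at
$\pm\infty$, because both laws have full support. The convergence is therefore
uniform on $\R$. The strict inequalities just proved persist for large $n$.
\end{proof}

\end{document}
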